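# A Short Proof That Truncation Selection Optimizes Quantiles in the Infinite-Population Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goschin, Littman and Ackley proved that truncation selection with noisy fitness converges to the genome with the largest quantile at the truncation level. Their setting is an infinite population with finitely many genomes, no mutation or crossover, continuous and strictly decreasing tail functions, and distinct quantiles. Their proof follows the selection cutoff through three stages. We replace it with a single inequality: in every generation, the odds against the best genome shrink by at least a fixed factor. The proof takes a few lines and gives an explicit geometric rate. It also applies to arbitrary fitness distributions whenever some fitness value strictly separates the best genome from its rivals. This condition is necessary if that genome is to win under every way of breaking ties.

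**Keywords:** Noisy fitness, truncation selection, quantiles, rate of convergence

## 1. INTRODUCTION

When fitness evaluations are noisy, a genome has a distribution of scores, and there are many ways to rank distributions. An evolutionary algorithm chooses among them implicitly, through its selection rule. Goschin, Littman and Ackley [3] made this precise for infinite populations evolving under selection alone. Under proportional selection the largest mean wins, a fact they describe as folklore. Their main result [3, Theorem 4.2] concerns the rule that keeps the top $\theta$ fraction of the population. Under regularity assumptions recalled in Section 4, the genome with the largest $(1-\theta)$-quantile wins.

The difficulty in that theorem is feedback. The population determines the cutoff for survival, and the cutoff determines the next population. The proof in [3] handles this by studying how the cutoff moves.

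In this paper, we show that nothing needs to be known about how it moves. Fix a fitness value $z$ between the two largest quantiles. If the cutoff is at most $z$, the best genome's share grows by a fixed factor. Otherwise, its rivals' combined share shrinks by a fixed factor. The two shares sum to one, so their ratio contracts in either case.

Section 2 describes the selection rules, and Section 3 illustrates the choice of $z$. Section 4 contains the analysis, with the new proof in Section 4.2 and its extension to arbitrary distributions in Section 4.3. Section 5 compares it with the original proof.

## 2. SELECTION MECHANISMS

In each generation, every individual receives a score drawn from the *fitness distribution* of its genome. There is no mutation or crossover.

Under *proportional selection*, scores are non-negative and each individual reproduces in proportion to its score.

Under *truncation selection* with parameter $\theta\in(0,1)$, the highest-scoring $\theta$ fraction of the population survives, and all survivors reproduce equally. We call the score at the boundary the *cutoff*.

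## 3. DIE4: SEPARATING THE GENOMES

In the game Die4 [3], Genome $T$ rolls a die until the total reaches at least $T$ and scores that total. If a 4 appears along the way, it scores 0. The probability $p_T$ of a positive score therefore satisfies

$$p_T=\tfrac16\,(p_{T-1}+p_{T-2}+p_{T-3}+p_{T-5}+p_{T-6})\quad\text{for }T\ge1,$$

with $p_T=1$ for $T\le0$. This gives $p_{10}\approx0.542$, $p_{16}\approx0.397$ and $p_{22}\approx0.290$.

Consider a population made of these three genomes. For $\theta=0.5$, Genome 10 exceeds the value $z=0$ with probability greater than $\theta$, while the other two do so with probability less than $\theta$. For $\theta=0.1$, the value $z=21$ singles out Genome 22 in the same way, since the others never score above 21. We will see that one such value determines the winner and bounds the speed of its takeover.

## 4. INFINITE POPULATION ANALYSIS

We use the model of [3], a noisy version of the infinite population model of Vose [7]. The genomes are $1,\dots,n$, with $n\ge2$. Genome $i$ makes up a fraction $w_i^t$ of generation $t$, where $\sum_i w_i^t=1$ and every $w_i^0>0$. Its fitness is a real random variable $F_i$ with complementary cumulative distribution function (ccdf)

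$$G_i(x)=\Pr(F_i>x).$$

### 4.1 Proportional Selection: Means

We include the folklore result for completeness. The argument is the standard one, and is in substance that of [3].

Suppose fitness is non-negative, with finite means $v_i$. The weights evolve by $w_i^{t+1}=w_i^tv_i/\sum_j w_j^tv_j$.

**THEOREM 4.1.** (Convergence of proportional selection) *If $v_n>v_i$ for all $i<n$, then $w_n^t\to1$ and $w_i^t\to0$ for all $i<n$.*

PROOF. The normalizing factor cancels in ratios, so for $i<n$,

$$w_i^t\le \frac{w_i^t}{w_n^t}=\frac{w_i^0}{w_n^0}\left(\frac{v_i}{v_n}\right)^t\longrightarrow0.\qquad\square$$

### 4.2 Truncation Selection: Quantiles

As in [3], assume that the $G_i$ are continuous and strictly decreasing on a common support. The quantile $x_i$ of genome $i$ is the unique solution of $G_i(x_i)=\theta$. The cutoff $c_t$ and the next generation are defined by

$$\sum_i w_i^t\,G_i(c_t)=\theta,\qquad w_i^{t+1}=\frac{w_i^t\,G_i(c_t)}{\theta}.\tag{1}$$

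Suppose that $x_n>x_i$ for all $i<n$, and fix any $z$ with $\max_{i<n}x_i<z<x_n$. Because the ccdfs are strictly decreasing,

$$\max_{i<n}G_i(z)<\theta<G_n(z).\tag{2}$$

Hence the number

$$\rho=\max\left\{\frac{\theta}{G_n(z)},\ \frac{\max_{i<n}G_i(z)}{\theta}\right\}\tag{3}$$

lies in $(0,1)$. The following is Theorem 4.2 of [3], with a rate added.

**THEOREM 4.2.** (Convergence of truncation selection) *Under these assumptions, for every $t\ge0$,*

$$1-w_n^t\le\frac{1-w_n^0}{w_n^0}\,\rho^{\,t}.\tag{4}$$

*In particular, $w_n^t\to1$ and $w_i^t\to0$ for all $i<n$.*

PROOF. Write $u_t=w_n^t$ and $r_t=\sum_{i<n}w_i^t$, so that $u_t+r_t=1$ for all $t$.

- If $c_t\le z$, then $G_n(c_t)\ge G_n(z)\ge\theta/\rho$. By (1), $u_{t+1}\ge u_t/\rho\ge u_t$, and hence $r_{t+1}\le r_t$.
- If $c_t>z$, then $G_i(c_t)\le G_i(z)\le\rho\theta$ for all $i<n$. By (1), $r_{t+1}\le\rho r_t\le r_t$, and hence $u_{t+1}\ge u_t$.

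Thus $u_t\ge u_0>0$ for all $t$, and in both cases

$$\frac{r_{t+1}}{u_{t+1}}\le\rho\,\frac{r_t}{u_t}.$$

It follows that $r_t\le r_t/u_t\le\rho^t\,r_0/u_0$. $\square$

### 4.3 Truncation Selection: Arbitrary Distributions

The proof of the main theorem is complete. We now remove the assumptions of continuity, strict decrease and common support, none of which holds in Die4. Removing the last two was proposed as future work in [3].

With arbitrary distributions, a positive fraction of the population may tie at the cutoff. A truncation step then consists of a cutoff $c_t$ and survival fractions $s_i^t$ such that

$$G_i(c_t)\le s_i^t\le\Pr(F_i\ge c_t),\qquad\sum_i w_i^ts_i^t=\theta,\qquad w_i^{t+1}=\frac{w_i^ts_i^t}{\theta}.\tag{5}$$

This covers every way of breaking ties, and it reduces to (1) when the $G_i$ are continuous. We say that ties *favor genome $j$* if its tied individuals are admitted before any others. That is, in each generation, either $s_j^t=\Pr(F_j\ge c_t)$ or $s_i^t=G_i(c_t)$ for all $i\ne j$.

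**THEOREM 4.3.** (Separation criterion) *Let the fitness distributions be arbitrary, and let the weights evolve by (5).*

*(a) If some $z$ satisfies (2), then (4) holds with $\rho$ given by (3), however ties are broken.*

*(b) If no $z$ satisfies (2), then there is a genome $j<n$ such that $w_j^t\ge w_j^0$ for all $t$ whenever ties favor $j$.*

*In particular, if the $G_i$ are continuous, then $w_n^t\to1$ if and only if some $z$ satisfies (2).*

PROOF. (a) If $c_t\le z$, then $s_n^t\ge G_n(c_t)\ge G_n(z)$. If $c_t>z$, then $s_i^t\le\Pr(F_i\ge c_t)\le G_i(z)$ for all $i<n$. So the proof of Theorem 4.2 applies with $s_i^t$ in place of $G_i(c_t)$.

(b) Let $m$ be the largest of the finite numbers $\sup\{x:G_i(x)\ge\theta\}$ for $i<n$, and let $j<n$ attain it. Then

$$\Pr(F_j\ge m)=\lim_{x\uparrow m}G_j(x)\ge\theta.$$

For every $z>m$, the left inequality in (2) holds, so the right one fails. Letting $z\downarrow m$ and using right continuity gives $G_i(m)\le\theta$ for all $i\le n$.

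Now let ties favor $j$, and suppose that $w_j^t>0$ but $s_j^t<\theta$. Then $s_j^t<\Pr(F_j\ge m)$, which forces $c_t\ge m$. Every $i\ne j$ then has $s_i^t\le G_i(m)\le\theta$, by (5) if $c_t>m$ and by the tie rule if $c_t=m$. Hence $\sum_i w_i^ts_i^t<\theta$, contradicting (5). By induction, $w_j^t$ never decreases.

For continuous $G_i$, every step favors every genome, which gives the last assertion. $\square$

Part (a) applies to the three genomes of Section 3, with any positive initial weights and any tie-breaking. Genome 10 takes over for $\theta=0.5$, with $\rho<0.93$. Genome 22 takes over for $\theta=0.1$, with $\rho<0.35$. These are the winners observed in the finite-population simulations of [3].

## 5. COMPARISON OF THE PROOFS

The proof in [3] has three steps:

1. The cutoff increases. This is the longest step. It splits the genomes into two classes that change over time, compares weighted deviations from $\theta$ across two generations, and derives a contradiction.
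2. The cutoff eventually passes the second largest quantile, since otherwise $w_n^t$ would grow without bound.
3. From then on, by Step 1, the cutoff stays a fixed distance above that quantile, and the rivals decay. The constant obtained depends on where the cutoff lands at its first crossing.

The estimates in our two cases correspond to the growth and decay estimates of Steps 2 and 3. What is new is to make both at one value $z$, chosen in advance, and to read both as progress in the same quantity $r_t/u_t$. The order in which the cases occur then no longer matters. Step 1 and the crossing time disappear, and no compactness argument or auxiliary lemma takes their place. After the choice of $z$, the proof uses only that ccdfs are non-increasing and that the weights sum to one.

We note one minor point. Step 3 in [3] bounds every rival's ccdf by that of the runner-up. This can fail, because ccdfs may cross beyond the runner-up's quantile. Taking the maximum over the rivals, as in (3), repairs it.

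## 6. RELATED WORK

The noisy model, the convergence statement in Theorem 4.2 and Die4 are due to Goschin, Littman and Ackley [3]. Goschin, Weinstein and Littman [4] later showed that the cross-entropy method likewise optimizes a quantile under noise. Our step-by-step comparison is with [3] only, but we know of no simpler proof in the later literature. Earlier, Dambreville [2] gave examples in which quantile-based selection fails to maximize expected value. For deterministic objectives, Akimoto and Ollivier [1] proved monotone quantile improvement for a class of infinite-population algorithms. Their result is an analogue of Step 1, the step we avoid.

Tracking a ratio of frequencies is a classical device in population genetics and replicator dynamics [5], and it is also the proof of Theorem 4.1. Measuring the gap between quantiles on the probability scale, as (2) does, is familiar from work on quantile bandits [6].

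## 7. CONCLUSIONS

In the infinite population model with selection alone, the convergence theorems for proportional and truncation selection hold for the same reason: the odds against the best genome contract in every generation. For truncation selection, one separating fitness value certifies the contraction and supplies its rate.

Because the argument examines each distribution at only one point, it may also be useful for finite populations, where the counts of scores above that point would replace the probabilities $G_i(z)$. We have not treated that case or the effect of mutation.

## 8. REFERENCES

[1] Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. In *Foundations of Genetic Algorithms (FOGA)*, 2013. arXiv:1211.3831.

[2] F. Dambreville. Cross-entropy method: convergence issues for extended implementation. arXiv:math/0609461, 2006.

[3] S. Goschin, M. L. Littman, and D. H. Ackley. The effects of selection on noisy fitness optimization. In *Genetic and Evolutionary Computation Conference (GECCO)*, 2011.

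[4] S. Goschin, A. Weinstein, and M. L. Littman. The cross-entropy method optimizes for quantiles. In *Proceedings of the 30th International Conference on Machine Learning*, PMLR 28(3):1193–1201, 2013.

[5] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[6] K. E. Nikolakakis, D. S. Kalogerias, O. Sheffet, and A. D. Sarwate. Quantile multi-armed bandits: Optimal best-arm identification and a differentially private scheme. arXiv:2006.06792, 2020.

[7] M. D. Vose. *The Simple Genetic Algorithm: Foundations and Theory*. MIT Press, 1999.
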